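# On the Generic Identifiability of Phylogenetic Networks of Any Level under a Two-Locus Pseudolikelihood Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Species networks are often estimated from quartet concordance factors (CFs). These cannot detect the root, 2-cycles, or gene flow between sister species sampled once each. We show that recording quartets at pairs of linked loci generically removes these obstacles. Our model is the network coalescent with recombination, with a free coalescent length and a free recombination length for each population. From one haploid genome in each of at least five species, two-locus CFs generically determine a rooted binary network of any level, together with all its numerical parameters. From one diploid individual in each of at least three species, they determine the network and its parameters among all networks whose populations have distinct recombination-scaled sizes. The second result allows a clock. For networks of bounded size, finitely many distances between loci suffice.

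## 1 Introduction

**Background.** A phylogenetic network describes a history of speciation and gene flow. The pseudolikelihood of [2] makes its estimation practical by reducing gene trees to the frequencies of their unrooted quartets. Which histories survive this reduction?

Solís-Lemus, Coen and Ané [1] studied this question for level-1 networks. They found that 2-cycles are undetectable, as is gene flow between two sister species sampled once each. They asked for methods that reach these events, for guarantees on the whole topology, and for results beyond level 1. Later work treats level-1 networks [3, 4], a class of galled tree-child networks [5], and quintets [6]. See [7] for a review.

Larger gene trees cannot resolve every case. If each species is sampled once, a 2-cycle on a pendant edge has no effect on any gene tree topology. Gene flow within a pair of sister species can be absorbed into the length of their stem.

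**Main findings.** We keep unrooted quartet topologies as the data, but retain the positions of the loci. The *two-locus CF* of a quartet is the probability that two loci at distance $r$ both display it. We prove that these curves generically determine a rooted binary network and all its numerical parameters, from one haploid genome in each of five or more species. There is no restriction on level or cycle size. Stacked hybridizations, ghost lineages and gene flow between sisters are allowed. With one diploid individual per species, genericity can be replaced by the condition that populations have distinct scaled sizes.

**Comparison to [1].** We use richer data than [1], so its negative results remain valid for unlinked loci. In return, we identify the whole rooted topology, and the numerical parameters are unique rather than finite in number.

## 2 Topology identifiability: detectability of all hybridizations

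**Definition 1 (Network).** A network $\mathcal N$ on $n$ species has a finite set $E$ of populations and a root population $0$. It has inheritance probabilities $\gamma_{ef}\ge0$, for $e\in E$ and $f\in E\cup\{0\}$, with $\sum_f\gamma_{ef}=1$.

Its *topology* is the digraph with an arc $e\to f$, pointing back in time, whenever $\gamma_{ef}>0$. The populations without incoming arcs are the leaves, labelled bijectively by the species.

We require time consistency: populations can be assigned time intervals of positive duration so that leaves start at time zero, and $f$ starts when $e$ ends whenever $e\to f$. These times are not parameters. The numerical parameters are $\gamma$, a length $\ell_e>0$ for each $e\in E$, and a rate $c_e>0$ for each $e\in E\cup\{0\}$.

Two loci at distance $r\ge0$ follow the coalescent with recombination [9] on $\mathcal N$. Population $e$ runs for time $\ell_e$, and the root runs forever. Each pair of lineages in $e$ coalesces at rate $c_e$, and each lineage carrying both loci splits at rate $r$. At the end of $e$, each lineage independently moves to $f$ with probability $\gamma_{ef}$.

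Thus $\ell_e$ is the number of generations times the population's recombination rate, and $1/c_e$ is its haploid size times that rate. The usual branch length in coalescent units is $t_e=c_e\ell_e$. A *clock* means that all paths from leaves to the root have the same total $\ell$.

A *binary* network is a rooted binary phylogenetic network whose edges are taken as populations. We allow parallel edges. We also allow time-consistent hybrid edges of duration zero, provided they leave distinct tree nodes. These are absorbed into $\gamma$.

**Definition 2 (Two-locus CFs).** For four sampled haploid genomes, $CF_{xy|zw}(r)$ is the probability that the gene trees at both loci display $xy|zw$.

The ordinary CF is the value at $r=0$. Each curve is analytic, so it is determined by its values on any interval.

**Definition 3 (Detectability).** A hybridization in a binary network with given parameters is *detectable* if, after either of its hybrid edges is deleted and degree-two nodes are suppressed, no choice of parameters reproduces the data.

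Such a deletion lowers the number of populations. We use the following two assumptions, one at a time.

> **(A1)** The topology has no alternating cycle of distinct arcs $e_1\to f_1\leftarrow e_2\to f_2\leftarrow\cdots\leftarrow e_1$.
>
> **(A2)** The rates $c_e$, $e\in E\cup\{0\}$, are pairwise distinct.

Every binary network satisfies A1. The assumption also permits changes of size along a branch, but it excludes simultaneous two-way exchange.

**Theorem 1.** *Let $n\ge5$, with one haploid genome per species. Each topology satisfying A1 has a set of generic parameter values, with complement of measure zero, such that the following holds. Let $\mathcal N$ satisfy A1 and have generic parameters. Let $\mathcal N'$ be any network with the same two-locus CFs.*

*(a) $\mathcal N'$ has at least as many populations as $\mathcal N$. In particular, if $\mathcal N$ is binary, all its hybridizations are detectable.*

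*(b) If $\mathcal N'$ also satisfies A1 and has generic parameters, the two rooted topologies are isomorphic.*

Isomorphisms preserve species labels. The proof is in Section 5.1. Five species are needed, since with four the relabelling $(xy)(zw)$ fixes every quartet.

### 2.1 Diploid cases

The exceptional set in Theorem 1 contains all parameters that obey a clock. A second genome per species removes this restriction. For species $a\ne b$, we use only $CF_{aa|bb}(r)$, which does not depend on how an individual's two genomes are phased between the loci.

**Theorem 2.** *Let $n\ge3$, with two haploid genomes per species, and let $\mathcal N$ satisfy A2. Let $\mathcal N'$ be any network with the same curves $CF_{aa|bb}$ for all $a\ne b$.*

*(a) $\mathcal N'$ has at least as many populations as $\mathcal N$. In particular, if $\mathcal N$ is binary, all its hybridizations are detectable.*

*(b) If $\mathcal N'$ also satisfies A2, the two rooted topologies are isomorphic.*

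The proof is in Section 5.2.

## 3 Numerical parameters identifiability

**Theorem 3.** *Under the hypotheses of Theorem 1(b) or Theorem 2(b), there is an isomorphism that preserves every $\gamma_{ef}$, $\ell_e$ and $c_e$, including $c_0$.*

In particular, the coalescent lengths of pendant and hybrid edges are determined. The proof is combined with those of Theorems 1 and 2.

Suppose that, among $M$ independent pairs of loci at distance $r_i$, there are $Y_{qi}$ in which both loci display the quartet $q$. The two-locus pseudolikelihood is
$$\tilde L=\prod_{q,i}CF_q(r_i)^{Y_{qi}}\bigl(1-CF_q(r_i)\bigr)^{M-Y_{qi}}.$$

**Theorem 4.** *Consider networks with at most $d$ free numerical parameters. For almost every $(r_1,\dots,r_{2d+1})\in(0,\infty)^{2d+1}$, any two of their CF curves that agree at these distances agree everywhere. Hence, among such networks in the class of Theorem 1(b) or 2(b), with the corresponding quartets, the expected log pseudolikelihood is maximized only by the true network and parameters.*

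The proof is in Section 5.3.

## 4 Discussion

**Main findings.** Under the assumptions above, the blind spots of quartet CFs come from discarding linkage. A single genome recombines into several ancestral lineages, which can follow different parents and coalesce again. Quartet topologies retain enough of this process to determine the network.

**Limitations and future work.** Our results concern exact probabilities. The proofs use analytic continuation and give no bound on the number of loci needed, which may be very large. We assume neutrality, known distances, constant rates within each population, and instantaneous gene flow. We do not exclude a larger competing network outside the stated classes. The haploid case under a clock remains open.

**Comparison to earlier work.** Zhu and Degnan [8] showed that extra lineages can distinguish networks with the same displayed trees. Slatkin and Pollack [10] computed two-locus concordance probabilities on a three-species tree. Linkage has been used to date and fit admixture [12, 13], and to separate ancestral structure from size change in a diploid genome [14]. To our knowledge, none of these works identifies an arbitrary network from quartet topologies.

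The first matrix in Lemma 4 is a form of the Hill–Robertson system [11]. Rationally independent edge lengths were used in a similar spirit for quantum graphs [15]. The count in Theorem 4 is Sontag's [16].

## 5 Proofs

We first fix notation. The auxiliary lemmas are in Section 5.4.

**Scores.** For a quartet $xy|zw$, colour the lineages of $x,y$ by $a$ and those of $z,w$ by $b$. Give a gene tree the score $\varphi=1$ if it displays $aa|bb$, and $\varphi=-1/2$ otherwise. The score has mean zero when the four lineages are exchangeable. The data determine
$$\Psi(r)=\mathbb E[\varphi_{\rm left}\varphi_{\rm right}]=\tfrac14\bigl(9CF(r)-6CF(0)+1\bigr).$$

**Paths.** A *path* $P$ runs from a leaf to the root, with the root omitted. Its probability is $\gamma(P)$, and its indicator vector is $1_P\in\{0,1\}^E$. Populations with an arc to the root are *final*. Every path has the same duration in the times of Definition 1. Therefore distinct sums of the same number of vectors $1_P$ are incomparable in the coordinatewise order.

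**States.** We run the populations one at a time, in order of their ending times, and move their lineages after each run. A locus is *decided* once two of its four lineages coalesce, because this fixes its quartet. A state is *open* if neither locus is decided. In other states we record only the decided scores and the lineages of any undecided locus. Their evolution does not depend on $r$.

Encode an open state as a monomial. Write $p_i(e)$, $q_j(e)$ and $h_{ij}(e)$ for a lineage in $e$ carrying the left locus, the right locus, or both, with colours $i,j$. Put $D_{ij}=h_{ij}-p_iq_j$. On open states, the generator in a population with rate $c$ is
$$L=c\Bigl(\sum_{i,j}h_{ij}\partial_{p_i}\partial_{q_j}-\binom{\deg}{2}\Bigr)-rB,\qquad B=\sum_{i,j}D_{ij}\partial_{h_{ij}},\tag{1}$$
where $\deg$ counts the lineages in that population.

In the variables $p,q,D$, the operator $B$ counts the factors $D_{ij}$, which we call *bonds*. Leaving $e$ replaces $D_{ij}(e)$ by $\sum_f\gamma_{ef}D_{ij}(f)$ plus terms without bonds. We abbreviate $h_a=h_{aa}$, $D_a=D_{aa}$ and $u_a=p_aq_a$, and likewise for $b$.

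Let $g_c(x)$ be the expected score product when the open state $x$ enters a root of rate $c$, extended linearly in $x$.

**Symmetry.** Allow all colourings, and extend the score by
$$\varphi(ik|lm)=\tfrac12(\omega_{il}\omega_{km}+\omega_{im}\omega_{kl}),$$
where $\omega$ is alternating and $\omega_{ab}=1$. The dynamics commute with $GL_2\times GL_2$ acting on left and right colours. Expected score products are invariant under $SL_2\times SL_2$. We may therefore replace a vector by its invariant part.

The polynomials of one population decompose into types $(\mu,\nu)$, indexed by pairs of partitions [18]. Only $\mu,\nu\subseteq(2,2)$ contribute. With $\delta=\det h$ and $\eta=\delta-\det D$, the multiplicity spaces for $\mu=\nu=(2)$ and $\mu=\nu=(2,2)$ are
$$M_1=\langle h_a^2,h_au_a,u_a^2\rangle,\qquad M_2=\langle\delta^2,\delta\eta,\eta^2\rangle.$$
The eigenvalues of $L$ on $M_k$ are $\theta^k_j(c)=-jr+O(1)$. Here the bond number $j$ is $0,1,2$ for $k=1$, and $2,3,4$ for $k=2$. Asymptotics refer to $r\to\infty$ unless stated otherwise.

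**Singularities.** The *class* of $c>0$ is the set of its nonzero algebraic multiples. A *singular point* of a function is a point at which some branch of its analytic continuation is not holomorphic.

### 5.1 Proof of Theorems 1 and 3: haploid sampling

Lemma 1 gives an expansion $\Psi=\sum_je^{-rj\cdot\ell}G_j$ and defines functions $\Psi_e$. Call a parameter value *regular* if:

- the $\ell_e$ are linearly independent over $\mathbb Q$;
- all rates, including $c_0$, lie in different classes;
- all numbers $K_m$ in Lemma 5 are nonzero;
- the conclusion of Lemma 6 holds.

Almost every value is regular. Assume that $\mathcal N$ is regular.

**Step 1: populations.** Let $\alpha:\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear. Exponentials $e^{-sr}$ with distinct real $s$ are linearly independent over functions holomorphic at infinity. So, for any network,
$$\Psi^\alpha:=\sum_j\alpha(j\cdot\ell)e^{-rj\cdot\ell}G_j=\sum_e\alpha(\ell_e)\Psi_e$$
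depends only on $\Psi$ and $\alpha$.

By Lemmas 1 and 6, the poles of the functions $\Psi$ determine the class of $c_0$. Moreover, some $\Psi^\alpha$ has a singular point in the class of $c_e$ if and only if $\alpha(\ell_e)\ne0$.

Apply Lemma 1 to $\mathcal N'$. For every $e\in E$, it must have a non-root population with rate in the class of $c_e$. This proves (a).

Suppose now that $\mathcal N'$ satisfies A1 and is regular. The classes give a bijection between populations, which we use to identify them. Since $\alpha(\ell_e)$ and $\alpha(\ell'_e)$ vanish for the same maps $\alpha$,
$$\ell'_e=\lambda_e\ell_e,\qquad c'_e=\kappa_ec_e,$$
with $\lambda_e$ positive rational and $\kappa_e$ positive algebraic. The second relation also holds at the root.

**Step 2: paths as sets.** Fix a set $S$ of four species. By Lemmas 1 and 5, the maximal vectors $j$ with $G_j\ne0$ are the sums $\sum_{x\in S}1_{P_x}$, where $P_x$ starts at $x$. The support function of this set is $\sum_{x\in S}H_x$, where
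$$H_x(w)=\max_{P\text{ from }x}w\cdot1_P.$$
Because $n\ge5$, these sums determine every $H_x$. The vectors $1_P$ are exactly the vertices of the corresponding polytope.

In the basis $\ell$, the same construction for $\mathcal N'$ gives the vectors $(\lambda_e1_{P'}(e))_e$. Hence all $\lambda_e=1$, and each species has the same paths, as sets, in both networks.

**Step 3: reduction to trees.** There are countably many choices for the topology of $\mathcal N'$, the bijection, and $\kappa$. Fix one. Let $Z$ be the set of regular parameters of $\mathcal N$ matched in this way by regular parameters of $\mathcal N'$.

We show that, unless $Z$ has measure zero, every such match is an isomorphism preserving all parameters. Removing the countably many null sets from the regular values then defines the generic values and completes the proof.

Suppose $Z$ does not have measure zero. For each species $x$, fix paths from three other species and a quartet on these four species. For a path $P$ from $x$, let $m$ be the sum of the four indicators, and put
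$$R_P=K_m(\ell,c)/K'_m(\ell,\kappa c).$$
Lemma 5 and normalization give, on $Z$,
$$\gamma'(P)=\frac{\gamma(P)R_P}{\sum_{Q\text{ from }x}\gamma(Q)R_Q}.\tag{2}$$
Each $\gamma'_{ef}$ is a ratio of sums of path probabilities. Thus (2) expresses $\gamma'$ as a quotient of analytic functions of $(\ell,c,\gamma)$.

On $Z$, the rows of $\gamma'$ sum to one, its path products equal (2), and
$$\Psi_{\mathcal N}(\ell,c,\gamma)=\Psi_{\mathcal N'}(\ell,\kappa c,\gamma').$$
After clearing denominators these are analytic identities. They therefore hold throughout the connected domain of Lemma 1.

Fix $\ell$ and $c_0$. When the non-root rates are near zero, all $R_P$ are positive by Lemma 5, so $\gamma'$ consists of probabilities. Let $\gamma$ tend to any assignment with entries in $\{0,1\}$. By (2), the path distributions of both networks concentrate on the same sets.

Taking a convergent subsequence of $\gamma'$, we obtain trees $\mathcal T,\mathcal T'$, possibly with subdivided branches. They have the same paths as sets, and
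$$\Psi_{\mathcal T}(\ell,c)=\Psi_{\mathcal T'}(\ell,\kappa c).\tag{3}$$
By analyticity, (3) holds for all nonnegative lengths and non-root rates, and all $c_0>0$. Every path of $\mathcal N$ occurs in some such $\mathcal T$.

**Step 4: order and rates.** Set all lengths to zero in (3). Then $\Psi=g_{c_0}(h_a^2h_b^2)\sim3c_0/(2r)$ by Lemma 2, so $\kappa_0=1$.

The *cluster* of a population is the set of species whose paths in $\mathcal T$ contain it. Clusters agree in the two trees and increase along paths. It remains to compare the rate of each population $e$, and its position relative to any $f$ with the same cluster.

Set all lengths except $\ell_e$ and $\ell_f$ to zero. To compare rates, also set $\ell_f=0$. To compare positions, set $c_f=0$ and let $\ell_f\to\infty$ with $r>0$, so that $f$ separates the loci of every lineage passing through it.

*If the cluster has one species*, use a quartet containing it, with colour $a$. Then
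$$\Psi=g_{c_0}(u_ah_ah_b^2)+\pi\,g_{c_0}(D_ah_ah_b^2),$$
where $\pi$ is the probability that its two loci reach the root on one lineage. The coefficient of $\pi$ is nonzero for large $r$, by Lemma 2. When $\ell_f=0$,
$$\pi=\frac{c_e+re^{-(r+c_e)\ell_e}}{r+c_e}.\tag{4}$$
Letting $\ell_e\to\infty$ gives $\kappa_e=1$. In the position test, $\pi>0$ exactly when $f$ precedes $e$.

*If the cluster has at least two species*, use a quartet containing at least two of them. Let $c_0\to0$, so that $g_{c_0}\to0$. Only histories deciding both loci in $e$ now contribute. The derivative of $\Psi$ at $\ell_e=0$ is a fixed positive multiple of $c_e$ if the loci enter $e$ linked. It is zero if they enter separated. This again gives $\kappa_e=1$ and the position of $f$.

Thus every path has the same order in both networks, so their arcs agree, and $\kappa=1$. Now $K'_m=K_m$, and (2) gives $\gamma'=\gamma$. ∎

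### 5.2 Proof of Theorems 2 and 3: diploid sampling

Fix species $a\ne b$. A *profile* is a vector $m=1_P+1_Q$, where $P$ starts at $a$ and $Q$ starts at $b$.

**Step 1: a finer expansion.** Condition on the first deciding coalescence. For any network,
$$\Psi=\sum_e\int_0^{\ell_e}V_{e,s}(e^{sL_e}x_e)\,ds+g_{c_0}(x_0).$$
Here $x_e$ is the distribution on open states when $e$ begins its run. The invariant functional $V_{e,s}$ sums, over deciding coalescences, their rates times the subsequent expected score product. It is independent of $r$, and is a sum of polynomials in $s$ times exponentials in $s$.

Decompose each run by type and generalized eigenspace. We obtain a finite sum of terms
$$A(r)e^{\Lambda(r)},\qquad\Lambda=\sum_e\ell_e\theta_e,\tag{5}$$
where $A$ is algebraic over $\mathbb C(r)$ and $\theta_e$ is zero or an eigenvalue of $L_e$.

This expansion is unique once terms whose exponents differ by constants are combined. Indeed, differentiating a shortest nontrivial relation would make $e^{\Lambda-\Lambda'}$ algebraic for some nonconstant $\Lambda-\Lambda'$. This is impossible at a pole of $\Lambda-\Lambda'$ on its compact Riemann surface.

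The *signature* of a term has entry $k$ at $e$ if $\theta_e$ comes from $M_k$, and entry $0$ otherwise. Under A2, the maps $\pi_{k,c}$ of Lemma 4 read the signature from $\Lambda$. For each population in its support they also give $c_e$, $\ell_e$ and the bond number $j_e$, since the three centred eigenvalues are pairwise non-proportional.

Every signature $\sigma$ is bounded above by a profile. To see this, note that the four left lineages have routes placing at least $2\sigma_e$ of them in each $e$. Halving gives a flow with unit supplies at $a$ and $b$ that meets the integer lower bounds $\sigma_e$. By flow integrality, two paths meet the same bounds.

**Step 2: coefficients of profiles.** Assume A2. If the signature is a profile $m$, its populations contain all lineages at all times. There is then one term for each choice $j=(j_e)$ of eigenvalues. Call its coefficient $A_m(j)$.

At any time, the relevant invariant space is $M_1\otimes M_1$ if $P$ and $Q$ occupy different populations, and $M_2$ otherwise. The chosen eigenvalues select a line in this space. Consequently,
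$$A_m(j)=I_aI_b\Bigl(\prod_sJ_s\Bigr)\psi.\tag{6}$$
The factors $I_a,I_b$ each depend on one leaf. The transition factor $J_s$ depends only on the populations of the profile that end or start at the intermediate time $s$. The factor $\psi$ depends on the final populations and is given by Lemma 3.

Normalize eigenvectors in $M_1$ to converge to $D^ju^{2-j}$. In $M_2$, take finite nonzero limits, equal for $j=4$ and $j=2$ to the invariant parts of $D_a^2D_b^2$ and $D_a^2u_b^2$. These parts are nonzero by Lemma 2, and are unchanged by exchanging colours.

Call a path *bonded* where it carries two bonds, and *free* where it carries none. Suppose $P$ moves $e\to f$ and $Q$ moves $e'\to f'$ at time $s$. For a path that does not move, take its inheritance probability to be one. The substitution rule for $D$ gives these limits.

1. $J_s$ is bounded, and tends to zero if the total bond number increases.
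2. If $P$ is bonded and $Q$ is free on both sides, then $J_s\to\gamma_{ef}^2\gamma_{e'f'}^4$. The symmetric statement also holds.
3. If both are bonded on both sides, then $J_s$ has a positive limit.

For the third claim, put $\xi=\gamma_{ef}\gamma_{e'f'}$ and $\zeta=\gamma_{ef'}\gamma_{e'f}$. The limit is $\xi^2+\xi\zeta+\zeta^2$ if both paths move and $f\ne f'$, and is $\xi^2$ otherwise. The mixed term arises from four ways to send one bond of each colour to $f$, each with invariant weight $(-1/2)^2$.

Let $j^{PQ}$ make $P$ bonded and $Q$ free throughout. It equals $2$ on $P$ and $0$ on $Q\setminus P$. Since $h^2=(D+u)^2$, the initial factors tend to one. Lemma 3 now gives
$$X(P,Q):=\lim_{r\to\infty}2rA_m(j^{PQ})=(c_0-c_{\operatorname{last}(P)})\,\gamma(P)^2\gamma(Q)^4\ne0.\tag{7}$$

Each $A_m(j)$ is obtained from spectral projectors and maps defined over $\mathbb C(r)$. By Lemma 4, the Galois group permutes these coefficients transitively. Hence **every $A_m(j)$ is nonzero**.

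Every $e\in E$ occurs in a profile for some pair of species. So some exponent has $\pi_{k,c_e}\Lambda\ne0$. By Lemma 4 and (5), any network with the same curves has a non-root population of rate $c_e$. This proves (a).

**Step 3: paths and probabilities.** Let both networks satisfy A2, and identify populations by their rates. Step 1 shows that their lengths agree.

The profiles are exactly the maximal signatures. Their support function is $H_a+H_b$, with $H_x$ as in Section 5.1. As $n\ge3$, the paths from each species agree as sets.

For fixed $P$, equation (7) shows that $\gamma(Q)$ is proportional to $|X(P,Q)|^{1/4}$. So all path probabilities agree. It follows that
$$c_0-c_{\operatorname{last}(P)}=c'_0-c_{\operatorname{last}'(P)}\quad\text{for every }P.\tag{8}$$

**Step 4: order.** Call two populations of a profile *coupled* if the matrix $(j_e,j_f)\mapsto A_m(j)$ has rank at least two when all other indices are maximal. This property is determined by the data.

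If $e,f\in P$ are not consecutive, no factor in (6) involves both, so they are not coupled. If they are consecutive, exactly one factor does. Keep $Q$ bonded, and let $P$ be free or bonded on each side of this transition. By limits 1–3, the resulting $2\times2$ matrix tends to a triangular matrix with positive diagonal. All other factors are nonzero, so $e$ and $f$ are coupled.

The order of every path is therefore determined up to reversal. If $c_0=c'_0$, equation (8) fixes its last population, and hence its order.

Suppose $c_0\ne c'_0$. By (8), every path has at least two populations and is reversed in $\mathcal N'$. Thus all paths from a species in $\mathcal N$ end at that species' leaf in $\mathcal N'$. Paths from different species must be disjoint, since otherwise they could share an ending. In both networks, each $J_s$ then splits into a factor for $P$ and a factor for $Q$.

The populations $\operatorname{last}(P)$ and $\operatorname{last}(Q)$ are coupled in $\mathcal N$ by Lemma 3. In $\mathcal N'$ they are non-final leaves, and no factor involves both. This is a contradiction.

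So $c_0=c'_0$, and the ordered paths and their probabilities agree. These determine the arcs and all $\gamma_{ef}$. ∎

### 5.3 Proof of Theorem 4: finitely many distances

Fix two topologies and their quartets. The difference of the CFs is an analytic function $F(\vartheta,r)$, where $\vartheta$ has dimension at most $2d$.

If $F(\vartheta,\cdot)\not\equiv0$, each of its zeros is a simple zero of some derivative $\partial_r^kF$. By the implicit function theorem, all $(2d+1)$-tuples of such zeros lie in countably many smooth images of open sets of dimension at most $2d$. These images have measure zero, and there are countably many pairs of topologies.

The last assertion follows from Gibbs' inequality and Theorem 3. ∎

### 5.4 Auxiliary lemmas for the proofs of theorems

**Lemma 1.** *For any network, $\Psi$ is meromorphic on $\mathbb C$, with poles only in the class of $c_0$. For large $|r|$,*
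$$\Psi(r)=\sum_{j\in\{0,\dots,4\}^E}e^{-rj\cdot\ell}G_j(r),$$
*where each $G_j$ is holomorphic at infinity. Moreover:*

*(a) The values $\Psi(r)$ for $r\ge0$, and the coefficients of $G_j$ at infinity, are polynomial in $\gamma$ and analytic for $\ell\in\mathbb R^E$, $(c_e)\in\mathbb R^E$ and $c_0>0$.*

*(b) $G_j=0$ unless $j\le\sum_x1_{P_x}$ for some paths of the four sampled genomes.*

*(c) The function $\Psi_e=\sum_jj_e\,e^{-rj\cdot\ell}G_j$ has nonzero singular points only in the classes of $c_e$ and $c_0$.*

*Proof.* On the full state space, population $e$ has generator $c_eC_e-rB_e$, where $C_e$ and $B_e$ are rational matrices. The matrix $B_e$ counts bonds on open states and vanishes on the others. The root functional is rational over $\mathbb Q$ in $r/c_0$. It is regular on $[0,\infty)$ and, by Lemma 2, at infinity. This gives the first assertion.

For large $|r|$, let $\Pi_{e,k}$ be the spectral projector for the eigenvalues near $-kr$. It is holomorphic in $c_e/r$ at zero [17], and algebraic over $\mathbb Q(r/c_e)$. As $B_e$ is diagonalizable, $(c_eC_e-rB_e+kr)\Pi_{e,k}$ is holomorphic in $(c_e,1/r)$. Inserting these projectors into every run gives the expansion and (a).

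For $k\ge1$, the projector kills all states that are not open, and those with fewer than $k$ left lineages in $e$. This gives (b).

Finally, $\Psi_e$ is obtained by inserting $\sum_kk\Pi_{e,k}$ into the run of $e$ alone. All other runs are entire in $r$, which gives (c). ∎

For an open state $x$, let $\rho(x)$ sum the score products that result from coalescing each pair of lineages that both carry both loci.

**Lemma 2.** *The functional $\rho$ vanishes on monomials in $p,q,D$ unless they have exactly two bonds. The same holds if only pairs in one specified population are counted. Furthermore,*
$$g_c(x)=\frac{c\,\rho(x)}{2r}+O(r^{-2}),\qquad g_c(D_a^2D_b^2)\sim\frac{3c^2}{8r^2}.$$
*The values of $\rho$ at $h_a^2h_b^2$, $D_ah_ah_b^2$, $D_a^2u_b^2$ and $D_au_aD_bu_b$ are $3$, $3/2$, $1$ and $1/4$.*

*Proof.* Two bonds are needed to supply the pair. Any third factor $h_{ij}-p_iq_j$ contributes $1-1=0$. In the listed values, a pair contributes $1$ if its colours agree and $1/4$ otherwise.

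First-step analysis gives $g_cL=-c\rho$, since a single undecided locus in the root has mean score zero. On the invariant space $M_2$, the operator $B$ is invertible. Hence $g_c=c\rho B^{-1}/r+O(r^{-2})$, which is the first formula.

Take $c=1$ and $\Delta=\det D$. The second matrix in Lemma 4 gives
$$L\Delta^2=-(10+4r)\Delta^2+6\Delta\eta+\eta^2.$$
The polynomials $\Delta^2,\Delta\eta,\eta^2$ have $4,3,2$ bonds, so $g_1(\Delta^2)\sim\rho(\delta^2)/(8r^2)$. The substitution $h\mapsto D$ is equivariant. Thus the invariant parts of $h_a^2h_b^2$ and $D_a^2D_b^2$ are the same multiple of $\delta^2$ and $\Delta^2$, respectively. The second formula follows by scaling. ∎

**Lemma 3.** *Suppose only final populations remain to be run, from an open state $x$.*

*(a) If all lineages are in $e$, the expected score product is*
$$g_{c_e}(x)+\psi(e^{\ell_eL_e}x),\qquad\psi=g_{c_0}-g_{c_e}.$$

*(b) If $e$ and $f$ each hold two lineages of each locus, it is*
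$$C+\psi(e^{\ell_eL_e+\ell_fL_f}x),\qquad\psi=g_{c_0}+\varepsilon.$$
*Here $C$ is independent of $r$, and $\varepsilon$ is the score product when both loci display the split between $e$ and $f$.*

*In both cases, with the normalization of Section 5.2, $\psi\sim(c_0-c_e)/(2r)$ when a path ending in $e$ is bonded and the other is free. In case (b), the matrix $\psi(j_e,j_f)$ has rank at least two.*

*Proof.* For (a), compare with a root of rate $c_e$. Only open states change in value.

For (b), subtract from each score its value for the split between $e$ and $f$. The product of the two differences vanishes unless the state is open at the root. There its expectation is $g_{c_0}+\varepsilon$. The remaining terms involve at most one locus and do not depend on $r$.

On $M_1$, write $\varepsilon$ also for evaluation at $h=u=1$. If $v_j$ are the normalized eigenvectors, then
$$\psi(j_e,j_f)=g_{c_0}(v_{j_e}v_{j_f})+\varepsilon(v_{j_e})\varepsilon(v_{j_f}).$$
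We have $\varepsilon(v_0)\to1$ and $\varepsilon(v_1)=O(1/r)$. The functional $\varepsilon L$ takes the values $-c,-2c,-2c$ on $h^2,hu,u^2$. Therefore $\theta^1_2\,\varepsilon(v_2)\to c$, and $\varepsilon(v_2)\sim-c/(2r)$.

Together with Lemma 2, this gives the stated asymptotic in both cases. It also gives
$$\psi(1,1)\psi(0,0)-\psi(1,0)\psi(0,1)\sim\frac{c_0}{8r}.\qquad∎$$

**Lemma 4.** *For finitely many distinct pairs $(k,c)\in\{1,2\}\times(0,\infty)$, the Galois group over $\mathbb C(r)$ acts on the triples $\{\theta^k_j(c)\}_j$ as a full product of groups $S_3$.*

*There are $\mathbb C$-linear maps $\pi_{k,c}$ on algebraic functions that send $\theta^k_j(c)$ to itself minus the mean of its triple. They kill constants and all other eigenvalues of contributing types, at all positive rates.*

*Proof.* By the Cauchy and Pieri rules [18], the multiplicity of type $(\mu,\nu)$ is the number of partitions $(\tau_1,\tau_2)$ with
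$$\mu_1\ge\tau_1\ge\mu_2\ge\tau_2,\qquad\nu_1\ge\tau_1\ge\nu_2\ge\tau_2.$$
For $\mu,\nu\subseteq(2,2)$ this is at most two, except when $\mu=\nu$ is $(2)$, $(2,2)$ or $(2,1)$. The multiplicities are then $3$, $3$ and $4$.

Take $c=1$; general eigenvalues have the form $c\,\theta(r/c)$. Use the given bases of $M_1$ and $M_2$, and the basis $h_a\delta,u_a\delta,h_a\eta,u_a\eta$ for the third type. By (1), the images under $L$ are the rows of
$$\begin{pmatrix}-1-2r&2r&0\\1&-3-r&r\\0&4&-6\end{pmatrix},\qquad\begin{pmatrix}-6-4r&2r&0\\2&-10-3r&r\\0&6&-15-2r\end{pmatrix},$$
$$\begin{pmatrix}-3-3r&r&r&0\\1&-6-2r&0&r\\2&0&-6-2r&r\\0&4&1&-10-r\end{pmatrix}.$$
Put $y=-\theta-1$ for the first and $y=-\theta-6-2r$ for the others. The characteristic equations are given by
$$\begin{aligned}f_1&=y^3-(3r+7)y^2+(2r^2+13r+10)y-2r^2-10r,\\f_2&=y^3-(3r+13)y^2+(2r^2+25r+36)y-6r^2-36r,\\f_3&=y^2(y-4)(y+3)-ry(y+3)-r^2(y-3)(y+1).\end{aligned}$$

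The roots of each cubic have $y/r\to0,1,2$. Those of $f_3$ are asymptotic to $r,-r,3,-1$. By Hensel's lemma, all lie in $\mathbb Q((1/r))$. So their Galois groups over $\mathbb Q(r)$ and $\mathbb C(r)$ coincide.

There is no rational root of $f_1$ at $r=-1$, or of $f_2$ or $f_3$ at $r=1$. Hence both cubics are irreducible, and the group of $f_3$ fixes no root. At $r=5$,
$$f_3=(y+1)(y^3-2y^2-40y+75),$$
and the cubic factor is irreducible. Thus the group of $f_3$ also contains a 3-cycle, and so contains $A_4$.

The discriminants of $f_1$ and $f_2$ are
$$\begin{aligned}d_1&=4r^6+12r^5+13r^4+366r^3+597r^2+220r+900,\\d_2&=r^4(2r+3)^2+r^2(172r^2+882r+1200)+(4105r^2+3384r+32400).\end{aligned}$$
Neither vanishes at zero. The first has a simple real root at $-2$. The second has no real root, because both displayed quadratics are positive. It is not a square: its leading coefficients force the square root $2r^3+3r^2+43r+156$, but $156^2\ne32400$.

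No nonempty product of distinct $d_k(r/c)$ is a square. If $k=1$ occurs, take its largest $c$, and the real root of odd multiplicity with largest modulus. Otherwise, do the same with the complex roots of $d_2$. The chosen root has odd multiplicity in the product.

Consequently, some Galois element is odd on any prescribed triple and even on all the others. Its cube is a transposition on that triple alone. Its conjugates generate that factor $S_3$.

The centred roots of each cubic therefore span an irreducible two-dimensional Galois module, and these modules are pairwise non-isomorphic. All other eigenvalues lie in sums of irreducible modules of dimensions one and three. Take $\pi_{k,c}$ to be the corresponding isotypic projection. ∎

**Lemma 5.** *Assume A1, and let $m=\sum_x1_{P_x}$ for paths from four distinct species. For each quartet on these species,*
$$G_m(r)=K_m(\ell,c)\prod_x\gamma(P_x)\;r^{-2}+O(r^{-3}).$$
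*The function $K_m$ is analytic, does not depend on $\gamma$, and is positive when all non-root rates are zero.*

*Proof.* Write $G_m=W(x)$. Here $x$ results from the projected runs of the non-final populations, and $W$ comprises the projected final runs and the root. The factors $e^{-rm_e\ell_e}$ are removed. The functional $W$ does not depend on $\gamma$.

We claim that $W=O(r^{-2})$. Let $e$ be the last population run with $m_e>0$. On bounded input, the vector $v$ after this run satisfies $v=\Pi_{e,m_e}v=v_\infty+O(1/r)$, where $v_\infty$ is open and has four bonds. There are three contributions.

- Open states contribute $O(r^{-2})$, by Lemma 2.
- States with one decided locus contribute zero.
- For states with both loci decided, expand the projector to first order. Their contribution of order $1/r$ is proportional to that of $C_ev_\infty$. This is $\rho(v_\infty)$ restricted to pairs in $e$, which vanishes by Lemma 2.

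So the coefficient of $r^{-2}$ depends only on the limit of $x$. In that limit bonds cannot be created, so only terms retaining all four bonds contribute. Each bond crossing $e\to f$ supplies a factor $\gamma_{ef}$.

By A1, the arcs form a forest between the upper and lower ends of populations. Hence $m$ determines the number of bonds crossing each arc, and the total factor is $\prod_x\gamma(P_x)$.

When the non-root rates vanish, Lemma 2 shows that $K_m$ is $3c_0^2/8$ times the number of ways to write $m=\sum_x1_{P_x}$. ∎

**Lemma 6.** *Let $n\ge5$, with one haploid genome per species. For almost all parameters, some quartet's $\Psi$ has a pole, and for each $e\in E$ some quartet's $\Psi_e$ has a singular point in the class of $c_e$.*

*Proof.* A pole of $\Psi$ at a fixed value of $r/c_0$ is witnessed by a nonzero Laurent coefficient. A singularity of $\Psi_e$, on a fixed branch at a fixed value of $r/c_e$, is witnessed by a nonzero Puiseux coefficient with negative or fractional exponent. By the proof of Lemma 1, these coefficients are quotients of analytic functions of the parameters. It therefore suffices to find one example of each in the domain of Lemma 1(a), with $c_e/c_0$ transcendental.

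When all lengths vanish, $\Psi=g_{c_0}(h_a^2h_b^2)$ is a nonzero rational function that vanishes at infinity. It has a pole.

For $\Psi_e$, choose $\gamma$ with entries in $\{0,1\}$ so that some species passes through $e$. Set all other lengths to zero. Since $n\ge5$, we can choose four species of which exactly one, two or four pass through $e$.

If one passes, equation (4) gives
$$\Psi_e=\frac{re^{-(r+c_e)\ell_e}}{r+c_e}\,g_{c_0}(D_ah_ah_b^2).$$
The last factor is a nonzero rational function of $r/c_0$ over $\mathbb Q$, so there is a pole at $-c_e$.

If two pass, give them the same colour and put $k=1$. If four pass, put $k=2$. Lemma 3, with $\ell_f=0$ when $k=1$, gives
$$\Psi_e=\sum_jj\,A_j\,e^{\ell_e\theta^k_j(c_e)},$$
where the three coefficients $A_j$ are conjugate. They are nonzero, since $A_0\to1$ when $k=1$, and $A_2\sim3(c_0-c_e)/(2r)$ when $k=2$.

By Lemma 4, monodromy permutes the three linearly independent functions $A_je^{\ell_e\theta^k_j}$ transitively. Their weights $j$ are distinct, so $\Psi_e$ is multivalued. It is single-valued near infinity, so zero cannot be its only branch point. It therefore has a branch point in the class of $c_e$. ∎
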